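\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\tr}{tr}

\title{Recovering the random components of an\\ otherwise arbitrary overcomplete tensor}
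\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study symmetric tensor decomposition when some components are random and an adversary chooses the rest. The Subspace Power Method (SPM) of Kileel and Pereira has the feature that each component maximizes its objective, wherever the other components lie. However, the landscape analysis of Kileel, Klock and Pereira constrains all components at once, as does every other guarantee we know at comparable rank. We prove that for positive weights, the other components need no hypothesis beyond a bound on their number. For tensors of size $D^{\times 2n}$ and rank up to $(1-\eps)\binom{D+n-1}{n}$, we give a polynomial-time algorithm that recovers each generic component exactly. It recovers a uniformly random component under worst-case noise of inverse-polynomial size, with bounds that involve no incoherence parameter, Grammian or smallest singular value. The algorithm uses neither initialization nor deflation. It succeeds even when a whole circle of global maximizers of the SPM objective passes through the component. We also show that exact recovery becomes impossible if either the positivity of the adversary's part or the rank bound is dropped.
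\end{abstract}

\section{Introduction}

Moment methods in statistics, signal processing and machine learning \cite{AGHKT,KB} reduce parameter estimation to one algebraic task. A symmetric tensor $T$ of size $D^{\times m}$ is observed, possibly with noise, and one wants the weights $\lambda_i$ and unit vectors $a_i$ in
\begin{equation}\label{eq:cp}
T=\sum_{i=1}^K\lambda_i a_i^{\otimes m}.
\end{equation}
We take $m=2n$ with $n\ge2$. The weights are positive when $T$ is a moment tensor, and this is our main case. Tensor decomposition is NP-hard in general \cite{HL}, and known polynomial-time methods reach ranks of order $D^n$.

The Subspace Power Method (SPM) \cite{KP} flattens $T$ to a symmetric matrix $M$ of size $N:=\binom{D+n-1}{n}$. It computes the image $\CA=\Span\{a_1^{\otimes n},\dots,a_K^{\otimes n}\}$ and then attacks
\begin{equation}\tag{\textbf{SPM-P}}\label{spm}
\max_{\|x\|=1}\ F_{\CA}(x):=\|P_{\CA}(x^{\otimes n})\|^2 .
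\end{equation}
Each $a_i$ attains the maximal value $1$. This is a fact about $a_i$ alone, and it stays true however the other components are placed. Kileel, Klock and Pereira \cite{KKP} identify this indifference to correlations as the advantage of SPM over the ordinary power method. Their theorems nevertheless need the entire system $a_1,\dots,a_K$ to be incoherent. Two nearly equal components, anywhere in the tensor, void the guarantee for all the others.

This leads to our question: \emph{can a component be found efficiently if that component alone is random?} The rest of the tensor may then have no unique decomposition, and $M$ may be arbitrarily ill-conditioned on its image. So an algorithm cannot proceed by decomposing everything, or by listing the solutions of \ref{spm}.

\textbf{Prior theory.} For $K\log^nK=o(D^n)$, it is shown in \cite{KKP} that all second-order critical points of \ref{spm} above a certain level are close to components. The hypotheses are restricted isometry, pairwise incoherence, and a bound on the inverse of the Grammian $(\langle a_i,a_j\rangle^n)_{ij}$. A random starting point lies below the required level, and the end-to-end error bound degrades with the smallest nonzero singular value of $M$. That paper closes by asking about the Grammian, about a fully global guarantee, and about error propagation in deflation.

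Global guarantees at rank $\Theta(D^n)$ go back to the FOOBI algorithm \cite{FOOBI}. It and its variants have been analyzed when all components are smoothed \cite{BCPV,MSS}, and a fast robust variant handles random components \cite{HSS}. The work closest to ours is by Johnston, Lovitz and Vijayaraghavan \cite{JLV}. They find generic rank-one tensors planted in a subspace whose dimension is a fixed fraction of the maximum. The subspace may have further generators, but these must be generic too. For rank-one matrices the fraction was raised to $1/2$ in \cite{DWW}. The fraction $1-\eps$ is reached in \cite{DJL} when nothing is planted, and the planted case is listed as open in \cite{DWW}. Moment-matrix methods for generic components appear in \cite{KY,SLK}. For $m=4$ and independent Rademacher components, ranks above $D^2$ are reached in superpolynomial time \cite{JMX}. To our knowledge, none of this work allows an arbitrary summand in $T$ unless it is small in norm.

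\paragraph{Main contributions.}
We answer the question affirmatively for positive weights and $K\le(1-\eps)N$, for any fixed $\eps>0$. This is asymptotically the whole range in which $M$ is rank-deficient. Theorem~\ref{thm:exact} shows that one polynomial-time algorithm returns every generic component exactly, whatever the other components are. Theorem~\ref{thm:noisy} shows that it recovers a uniformly random component from a noisy input. Once $T$ is normalized, the admissible noise depends on the weight of that component and on no other feature of $T$.

Corollary~\ref{cor:end} turns this into an end-to-end guarantee with no initialization, Grammian bound or deflation. In the noiseless case the generic components may also have negative weights (Proposition~\ref{prop:signs}). Lemma~\ref{lem:limits} shows that positivity of the remaining part is needed, and that no method which only sees $\CA$ can achieve our guarantee. Our model parallels semi-random graph problems, where a random planted part is list-recovered from adversarial surroundings \cite{CSV,FK}.

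We do not prove that gradient ascent on \ref{spm} converges globally. Our algorithm is a different, spectral one. Its main idea is to add random rank-one terms of its own to the input, and to record which polynomials behave well at these known points. The adversary's part treats a known random point and an unknown one alike, so the same polynomials behave well at the components we seek.

\section{Notation}\label{sec:notation}

\textbf{Vectors and matrices.} We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, $\preceq$ for the semidefinite order, and $P_V$ for orthogonal projection onto $V$. Quadratic forms are identified with symmetric matrices.

\textbf{Tensors.} Let $R_j$ be the space of real forms of degree $j$ in $D$ variables. We identify it with the symmetric tensors of order $j$ through $p(x)=\langle p,x^{\otimes j}\rangle$. Thus $\dim R_n=N$. For a subspace $V\subseteq R_n$, the ideal it generates is $(V)$. The \emph{flattening} of $T\in R_{2n}$ is the operator $M$ on $R_n$ with $\langle p,Mq\rangle=\langle T,pq\rangle$. The flattening of $x^{\otimes 2n}$ is written $E_x$, so $E_xp=p(x)x^{\otimes n}$. For a symmetric tensor $Z$ over a Euclidean space, $\lead(Z)$ is a unit top left singular vector of $Z$, viewed as a matrix with rows indexed by the first mode.

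\textbf{Other.} A property holds for \emph{generic} $a\in\Sph$ if it holds outside a proper algebraic subset. We write $\|y\mp z\|$ for $\min\{\|y-z\|,\|y+z\|\}$. Running times count arithmetic operations and Gaussian samples, and treat eigendecomposition as a polynomial-time primitive, as in \cite{JLV}.

\section{Symmetric tensor decomposition via random probes}\label{sec:alg}

In this section we describe the model and the algorithm. We single out one component and put everything else into one operator.

\begin{definition}
An \emph{$\eps$-background} is a positive semidefinite operator $B$ on $R_n$ with $\rank B\le(1-\eps)N$. Our model for the flattening is
\begin{equation}\label{eq:model}
M=B+\lambda E_a,\qquad \lambda>0,\quad a\in\Sph .
\end{equation}
\end{definition}

Any $(1-\eps)N$ terms of \eqref{eq:cp} with positive weights form an $\eps$-background. So does the moment tensor of any measure on a subspace of dimension at most $(1-\eps)D$. The proofs do not even use that $B$ is the flattening of a symmetric tensor.

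\textbf{Preparatory material.} A positive semidefinite operator $S$ on $R_n$ also measures forms of higher degree. Let $\pi:R_n^{\otimes j}\to R_{nj}$ be multiplication, and define the quotient seminorm
\begin{equation}\label{eq:norm}
\|f\|_S^2:=\min\{\langle W,S^{\otimes j}W\rangle:\ \pi(W)=f\},\qquad f\in R_{nj}.
\end{equation}
This is a quadratic form in $f$, computable by least squares. Let $\CH_j$ be the Euclidean space obtained from $(R_{nj},\|\cdot\|_S)$ by dividing out the null vectors.

\begin{lemma}[Quotient seminorms]\label{lem:norm}
Let $f\in R_{nj}$ and $g\in R_{nj'}$.
\begin{enumerate}
\item We have $\|fg\|_S\le\|f\|_S\|g\|_S$ and $\|f\|_S\le\|S\|_2^{j/2}\|f\|$. If $S\preceq\alpha S'$, then $\|f\|_S\le\alpha^{j/2}\|f\|_{S'}$.
\item We have $\|f\|_S=0$ if and only if $f\in(\ker S)$.
\item The minimizer in \eqref{eq:norm} defines a linear isometry $\iota$ from $\CH_j$ into the symmetric tensors in $\CH_1^{\otimes j}$.
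\item If $\|u\|_S=1$ and $Su=\mu a^{\otimes n}$, then $\iota(u^j)=u^{\otimes j}$ and $\langle u^j,f\rangle_S=\mu^jf(a)$.
\end{enumerate}
\end{lemma}

By the first item, each $r\in R_n$ defines a multiplication operator $L_r:\CH_k\to\CH_{k+1}$, $f\mapsto rf$.

\textbf{The algorithm.} Reading components off multiplication operators in a higher degree is a classical strategy \cite{BCMT,TV}. It normally requires the equations $\ker M$ to have finitely many solutions, which fails here. Algorithm~\ref{alg} therefore restricts the multiplier $r$. A probe $x_j$ tests whether $r$ acts as a scalar near $x_j$, once $x_j^{\otimes 2n}$ has been added to the tensor. The multiplier is drawn from the forms that pass all the tests.

\begin{algorithm}[ht]
\caption{Extraction of components by random probes}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a symmetric operator $\hat M$ on $R_n$ and a bound $\Delta\ge\|\hat M-M\|_2$.
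\Statex \textbf{Hyper-parameters:} integers $k,s\ge1$ and a tolerance $\tau\ge0$.
\State $S\gets\hat M+2\Delta\,\Id$. The spaces $\CH_j$ refer to this $S$.
\For{$j=1,\dots,s$}
\State Draw $x_j\sim\Unif(\Sph)$. Let $h_j\in R_n$ minimize $\|h\|_S$ subject to $h(x_j)=1$.
\EndFor
\State Form the quadratic form $\Phi(q):=\sum_{j=1}^s\big\|h_j^k\,(q-q(x_j)h_j)\big\|_{S+E_{x_j}}^2$ on $R_n$.
\State Draw $r\sim\mathcal N\big(0,(\Id+\Phi/\tau)^{-1}\big)$. If $\tau=0$, draw a standard Gaussian $r\in\ker\Phi$.
\For{each $f$ in an orthonormal eigenbasis of $L_r^*L_r$ on $\CH_k$}
\State $v\gets\lead(\iota f)\in\CH_1$, \quad $\hat a\gets\lead(Sv)\in\Sph$, \quad $\hat\lambda\gets\|Sv\|^2$.
\State Output $(\hat\lambda,\hat a)$ if $\|\iota f\mp v^{\otimes k}\|_{\CH_1^{\otimes k}}\le\tau^{1/4}$ and $\|Sv\mp\hat\lambda^{1/2}\hat a^{\otimes n}\|\le\tau^{1/4}$.
\EndFor
\end{algorithmic}
\end{algorithm}

All steps are linear algebra in dimension at most $N^{k+1}$, so the running time is $s\,N^{O(k)}$.

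\section{Main results}\label{sec:main}

Throughout, fix $n\ge2$ and $\eps\in(0,1)$, and set
\begin{equation}\label{eq:par}
d:=\big\lceil60\,\eps^{-1/(n-1)}\big\rceil,\qquad k:=2d-4,\qquad\gamma:=(4d)^{-2d}.
\end{equation}
We assume $D\ge\max\{nd,2n/\eps\}$. Section~\ref{sec:ex} treats noiseless inputs and Section~\ref{sec:no} treats noisy ones.

\subsection{A generic component in a worst-case background}\label{sec:ex}

\begin{theorem}[Main generic result]\label{thm:exact}
Let $B$ be any $\eps$-background. For generic $a\in\Sph$ and every $\lambda>0$, Algorithm~\ref{alg} applied to $M=B+\lambda E_a$, with $\Delta=\tau=0$ and $s=N$, outputs $(\lambda,a)$ or $(\lambda,-a)$ with probability one. The exceptional set of $a$ depends only on $\ker B$.

Further, the output is always a partial decomposition. If it consists of $K'$ pairs, then $M-\sum\hat\lambda E_{\hat a}$ is positive semidefinite of rank $\rank M-K'$.
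\end{theorem}

The output has to be a list, since $B$ may have generic components of its own. The next lemma shows what prevents a more general statement.

\begin{lemma}[Obstructions]\label{lem:limits}\leavevmode
\begin{enumerate}
\item There is a background, given by a sum of $\mathcal O_n(D^{n-1})$ positive rank-one terms, with the following property. For each $a\ne\pm e_1$, every unit vector in $\Span\{a,e_1\}$ is a global maximizer of \ref{spm}. Replacing $a$ by any of these other than $\pm e_1$ leaves $\CA=\Img M$ unchanged.
\item Take any measurable, possibly randomized, rule that maps tensors to finite lists of vectors. There are $\lambda>0$ and $T_0\in R_{2n}$, whose flattening has rank $\mathcal O_n(D^{n-1})$, such that for $a\sim\Unif(\Sph)$ the list for $T_0+\lambda a^{\otimes2n}$ almost surely misses $\pm a$.
\item In item 2, the rank condition on $T_0$ may be replaced by the condition that $T_0$ is a sum of positive rank-one terms.
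\end{enumerate}
\end{lemma}

Theorem~\ref{thm:exact} covers the example in item 1 for large $D$. Thus the flattening holds information that is lost on passing to its image, as is done in \cite{JLV,KP}. The background must also be chosen before $a$. An adversary who sees $a$ can complete it to $n+1$ equally spaced lines in a plane, and their moment tensor is invariant under rotations of that plane.

\subsection{A random component in a noisy tensor}\label{sec:no}

\begin{theorem}[Main noisy result]\label{thm:noisy}
There are constants $C_0,C$, depending only on $n$ and $\eps$, with the following property. Let $\delta\in(0,1)$, let $B$ be any $\eps$-background, and let $\lambda\ge\delta$ with $\|B\|_2+\lambda\le1$. Fix $0<\Delta\le(\delta/D)^C$. Draw $a\sim\Unif(\Sph)$ and put $M=B+\lambda E_a$. Let $\hat M$ be any symmetric operator, possibly depending on $a$, with $\|\hat M-M\|_2\le\Delta$.

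Run Algorithm~\ref{alg} with $s=\lceil10N/\delta\rceil$ and $\tau=\Delta^\gamma$. With probability at least $1-\delta$, some output satisfies
\begin{equation}\label{eq:err}
\|\hat a\mp a\|+|\hat\lambda-\lambda|\le(D/\delta)^{C_0}\Delta^{\gamma/2}\le\delta .
\end{equation}
Further, there are always at most $N$ outputs, and they satisfy $\sum\hat\lambda E_{\hat a}\preceq M+\delta\,\Id$.
\end{theorem}

The nonzero eigenvalues of $B$ are not bounded from below, and the algorithm never estimates a rank. So other components may be exponentially close to each other, or have exponentially small weights. In that situation $\CA$ cannot be estimated from $\hat M$ at all.

\begin{remark}[The lowest degree]\label{rem:k1}
Let $J:=\dim\ker B$. If $\binom{J+1}{2}>\binom{D+2n-1}{2n}$, then both theorems hold with $k=1$ and $\gamma=1$, for all $D\ge2$. The algorithm then uses no form of degree above the order of the input. The condition allows
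\[
\rank B\le\Big(1-\sqrt{2\big/\tbinom{2n}{n}}-o(1)\Big)N,
\]
which is about $0.42N$, $0.68N$ and $0.83N$ for $m=4,6,8$. The error is then of order $\sqrt\Delta$ in the noise, as in the end-to-end bound of \cite{KKP}.
\end{remark}

\subsection{End-to-end tensor decomposition}

Each random component may regard all the others as background. Hence one run recovers all of them, without being told which they are.

\begin{corollary}[Semi-random decomposition]\label{cor:end}
Let $T$ be as in \eqref{eq:cp}, with positive weights and $K\le(1-\eps)N$. Let $G\subseteq\{1,\dots,K\}$. Fix the weights and the components $a_i$, $i\notin G$, arbitrarily.
\begin{enumerate}
\item Suppose $(a_i)_{i\in G}$ has a joint density. Then the run in Theorem~\ref{thm:exact} almost surely outputs $(\lambda_i,\pm a_i)$ for all $i\in G$. If $|G|=K$, its output is exactly the decomposition \eqref{eq:cp}.
\item Suppose the $a_i$, $i\in G$, are independent and uniform, $\sum_i\lambda_i\le1$, and $\lambda_i\ge\delta$ for $i\in G$. Then with probability at least $1-|G|\delta$, the run in Theorem~\ref{thm:noisy} recovers all of them with accuracy \eqref{eq:err}.
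\end{enumerate}
\end{corollary}

Without noise, only the non-generic part has to be positive.

\begin{proposition}[Signed generic weights]\label{prop:signs}
Let $M=B+\sum_{i=1}^K\lambda_iE_{a_i}$, where $B\succeq0$ is fixed, $\rank B+K\le(1-\eps)N$, all $\lambda_i\ne0$, and $(a_1,\dots,a_K)$ has a joint density. An algorithm with running time $N^{O(k)}$ almost surely outputs a list containing every $(\lambda_i,\pm a_i)$.
\end{proposition}

\section{Conclusion}

For positive tensors of even order, efficient recovery is a property of individual components. A generic component can be extracted whenever the flattening has a kernel of proportional dimension. A random component can be extracted stably, however degenerate the rest of the tensor is. The results are theoretical: we ran no experiments, and the exponents in \eqref{eq:par} are far from practical outside the range of Remark~\ref{rem:k1}.

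Several questions remain:
\begin{itemize}
\item Does Theorem~\ref{thm:noisy} hold for a small random perturbation of an unknown vector? Our proof uses that the probes and the component have the same law.
\item For indefinite backgrounds, exact recovery is impossible. How well can a random component be approximated?
\item Can the probes be used to modify \ref{spm}, so that a first-order method inherits these guarantees?
\end{itemize}

\appendix
\renewcommand{\theequation}{S.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}\setcounter{theorem}{0}

\section*{\LARGE Supplementary material}

\textbf{Organization.} Section~\ref{A} outlines the argument. Section~\ref{B} sets up notation and standard facts, and Section~\ref{C} proves Lemmas~\ref{lem:norm} and~\ref{lem:limits}. Section~\ref{D} develops three tools. Sections~\ref{E}--\ref{G} assemble them into the main results.

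\section{Overview of main proofs}\label{A}

Consider \eqref{eq:model} without noise. Put $I:=\ker B$ and pick $b_a\in I$ with $b_a(a)=1$. Then $Mb_a=\lambda a^{\otimes n}$, so it suffices to find $b_a$ modulo $\ker M$. There are three steps.

First, $b_a$ passes every probe. The forms in $I$ map $\R^D$ to a variety, and the trisecant lemma \cite{CC}, which also underlies SPM, says that a general secant line meets this variety in only two points. We need a version certified in a degree independent of $D$, for every $I$. We take two algebraic relations among the forms in $I$. The second involves only forms that are invariant under translation along a fixed direction. This forces the two relations to share no third root on the secant line.

Second, a form $r$ that passes all probes satisfies
\begin{equation}\label{eq:key}
b_a^k\,r\equiv r(a)\,b_a^{k+1}\pmod{(\ker M)}.
\end{equation}
The reason is that a test passed for $M$ is also passed for $B$. Relative to $B$, the point $a$ is just one more probe.

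Third, positivity makes $b_a^k$ orthogonal in $\CH_k$ to all forms vanishing at $a$. Together with \eqref{eq:key}, this makes $b_a^k$ a singular vector of $L_r$. Moving $r$ along $b_a$ moves its singular value faster than all the others, so this value is simple for random $r$.

\section{Setup and notation}\label{B}

Throughout, $I:=\ker B$, so $\dim I\ge\eps N$. We write $I_{x,a}:=\{p\in I:p(x)=p(a)=0\}$. For generic $x\in\Sph$ we have $P_Ix^{\otimes n}\ne0$, and we define
\begin{equation}\label{eq:psi}
b_x:=\frac{P_Ix^{\otimes n}}{\|P_Ix^{\otimes n}\|^2},\qquad B_x:=B+\Delta\,\Id+E_x,\qquad\Psi_x(q):=\big\|b_x^k(q-q(x)b_x)\big\|_{B_x}^2 .
\end{equation}
Thus $b_x$ is the shortest form in $I$ with value $1$ at $x$. The quadratic form $\Psi_x$ on $R_n$ is the test of a probe run on the background alone. It depends only on $B$, $\Delta$ and $x$.

We use the following facts.

\emph{Products.} If $p_i,p_i'\in R_n$ have $S$-seminorm at most $A$, then Lemma~\ref{lem:norm}(1) and telescoping give
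\begin{equation}\label{eq:tel}
\|p_1\cdots p_j-p_1'\cdots p_j'\|_S\le A^{j-1}\textstyle\sum_i\|p_i-p_i'\|_S .
\end{equation}

\emph{Rounding.} If $w$ is a unit vector and $\alpha>0$, then
\begin{equation}\label{eq:round}
\|Z\mp\alpha w^{\otimes j}\|\le\xi\quad\Longrightarrow\quad\|\lead(Z)\mp w\|\le3\xi/\alpha .
\end{equation}
Indeed, for $v=\lead(Z)$ we have $\|P_{v^\perp}Z\|\le\|P_{w^\perp}Z\|\le\xi$, where the projections act on the first mode. Hence $\alpha\|P_{v^\perp}w\|\le2\xi$.

\emph{Eigenvectors} \cite{DK}. Let a symmetric matrix have a simple eigenvalue at distance at least $\kappa$ from the others, with unit eigenvector $z$. After a symmetric perturbation of spectral norm $\xi\le\kappa/4$, it has a simple eigenvalue with a unit eigenvector within $2\xi/\kappa$ of $z$.

\emph{Small values of polynomials.} Let $\rho(x,a)$ be homogeneous of degree $j$ in $x$ and of degree $j'$ in $a$. We call it bihomogeneous, and write $\|\rho\|$ for its norm in $R_j\otimes R_{j'}$. Then $|\rho(x,a)|\le\|\rho\|\,\|x\|^j\|a\|^{j'}$.

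\begin{lemma}\label{lem:cw}
Let $x,a$ be independent and uniform on $\Sph$, with $D\ge2$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, we have $|\rho(x,a)|\ge(\beta/D)^{C'}\|\rho\|$. Here $C'$ depends only on $j+j'$.
\end{lemma}
\begin{proof}
We may assume $\rho\neq0$ and $\nu:=j+j'\ge1$. Write $x,a$ as the directions of independent standard Gaussians $g,g'$. The top Hermite component of $\rho(g,g')$ has second moment $j!\,j'!\,\|\rho\|^2$, so $\mathbb E\rho(g,g')^2\ge\|\rho\|^2$. The Carbery--Wright inequality \cite[Thm.~8]{CW} states that
\[
\mathbb P\big(|\rho(g,g')|\le\alpha\,(\mathbb E\rho(g,g')^2)^{1/2}\big)\le c\,\nu\,\alpha^{1/\nu}\qquad(\alpha>0),
\]
with $c$ an absolute constant. Choose $\alpha$ to make the right side $\beta/2$. By Markov's inequality, $\|g\|^2+\|g'\|^2\le4D/\beta$ outside an event of probability $\beta/2$. Outside both events, $|\rho(x,a)|\ge\alpha(\beta/4D)^{\nu/2}\|\rho\|$.
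\end{proof}

\section{Proofs of lemmas in Sections~\ref{sec:alg} and~\ref{sec:main}}\label{C}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
1. The tensor product of preimages of $f$ and $g$ is a preimage of $fg$. The symmetric tensor $f$, viewed in $R_n^{\otimes j}$, is a preimage of itself. Finally, $0\preceq S\preceq\alpha S'$ implies $S^{\otimes j}\preceq\alpha^jS'^{\otimes j}$.

2. The kernel of $S^{\otimes j}$ is spanned by the products with a factor in $\ker S$. Its image under $\pi$ is the part of $(\ker S)$ in degree $nj$.

3. The space $\CH_j$ is the quotient of $\CH_1^{\otimes j}$ by the image of $\ker\pi$, and $\iota$ identifies it with the orthogonal complement of that image. Since $\ker\pi$ contains the difference between a tensor and any permutation of it, this complement consists of symmetric tensors.

4. We have $\langle u^{\otimes j},S^{\otimes j}W\rangle=\mu^j\,(\pi W)(a)$ for all $W$. So $u^{\otimes j}$ is orthogonal to $\ker\pi$, and both claims follow.
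\end{proof}

\subsection{Proof of Lemma~\ref{lem:limits}}
\begin{proof}
Let $z_1$ denote the first variable.

1. By polarization, each of the $\dim R_{n-1}$ monomials in $z_1R_{n-1}$ is a linear combination of at most $2^n$ tensors $y^{\otimes n}$. Let $B$ be the sum of $E_y$ over all these $y$. Then $\Img B\supseteq z_1R_{n-1}$ and $\CA=\Img B+\Span\{a^{\otimes n}\}$. Both claims follow from $(\alpha a+\alpha'e_1)^{\otimes n}-\alpha^na^{\otimes n}\in z_1R_{n-1}$.

2. Let $T_0$ be a standard Gaussian element of $z_1R_{2n-1}$. The bilinear form $\langle T_0,pq\rangle$ vanishes when neither $p$ nor $q$ involves $z_1$. Such forms make up a subspace of codimension $\dim R_{n-1}$, so the flattening has rank at most $2\dim R_{n-1}$. Let $y\in\R^D$ be an independent standard Gaussian, and put $a=y/\|y\|$, $\lambda=\|y\|^{2n}$ and $T=T_0+y^{\otimes2n}$.

Given $y':=(0,y_2,\dots,y_D)\neq0$, the pair $(y_1,T)$ has a density on $\R\times(y'^{\otimes2n}+z_1R_{2n-1})$. Given also $T$ and the randomness of the rule, only finitely many $y_1$ put $\pm a$ on the list. So the rule succeeds with probability zero. Since $a$ is independent of $(T_0,\lambda)$, Fubini's theorem gives a fixed pair $(T_0,\lambda)$ with the same property.

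3. The tensors $y^{\otimes2n}$ span $R_{2n}$, so the convex cone they generate has nonempty interior. Draw $T_0$ from a density on this cone and put $\lambda=1$. Then $(a,T)$ has a joint density, and we conclude as before.
\end{proof}

\section{Technical tools}\label{D}

The first tool is the trisecant statement in bounded degree.

\begin{proposition}[Tool \#1]\label{tool1}
There is a nonzero bihomogeneous polynomial, depending only on $I$, such that wherever it is nonzero there are $\ell_x,\ell_a\in I$ with
\begin{equation}\label{eq:dual}
\ell_x(x)=\ell_a(a)=1,\qquad\ell_x(a)=\ell_a(x)=0,
\end{equation}
and $\ell_x^k\ell_a\in(I_{x,a})$.

Further, let $\eta,\beta\in(0,1)$, and let $x,a$ be independent and uniform on $\Sph$. With probability at least $1-\beta$, there are $\ell_x,\ell_a\in I$ satisfying \eqref{eq:dual} and
\[
\|\ell_x\|,\|\ell_a\|\le(D/\beta)^{C_1},\qquad\|\ell_x^k\ell_a\|_{S'}\le(D/\beta)^{C_1}\eta^\gamma .
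\]
The last bound holds for every $S'$ with $0\preceq S'\preceq5\,\Id$ and $\|p\|_{S'}\le\eta\|p\|$ for all $p\in I_{x,a}$. Here $C_1$ depends only on $n$ and $\eps$.
\end{proposition}

\begin{proof}
We prove the exact and the approximate statements together, taking $\beta=1/2$ for the exact one. In this proof, $\lesssim$ hides a factor $(D/\beta)^{\mathcal O_{n,\eps}(1)}$.

\smallskip\noindent\underline{\emph{Chains of relations.}}
Let $\phi=(\phi_1,\dots,\phi_{J'})$ be any orthonormal family in $R_n$ with $J'\ge\eps N/2$. The classical dimension count gives an algebraic relation of degree $d$. Indeed, using $N\ge(D/n)^n$, $D\ge nd$ and $\eps d^{n-1}\ge60^{n-1}>2(2e)^n$,
\[
\binom{J'+d-1}{d}\ge\Big(\frac{\eps}{2d}\Big(\frac Dn\Big)^n\Big)^d>\Big(\frac{2eD}{nd}\Big)^{nd}\ge\dim R_{nd}.
\]
So there is a unit-norm form $f_d$ of degree $d$ in $J'$ variables with $f_d(\phi)=0$.

A unit-norm form of degree $j$ satisfies $\sum_l\|\partial_lf\|^2=j^2$. Hence we can choose unit-norm forms $f_{d-1},\dots,f_1$ such that some partial derivative of $f_j$ equals $\alpha_jf_{j-1}$ with $\alpha_j\ge N^{-1/2}$. We call $(f_j)$ a \emph{chain} for $\phi$. Note that $\|f_d(\phi)\|=0$ and $\|f_1(\phi)\|=1$.

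Now let $\phi$ be an orthonormal basis of $I$, with chain $(f_j)$. By Lemma~\ref{lem:cw} and a union bound, there is a unit vector $w$ with $|f_j(\phi(w))|\gtrsim\|f_j(\phi)\|$ for all $j$. Let $\psi$ be an orthonormal basis of the forms in $I$ whose derivative along $w$ is zero. These have codimension at most $\dim R_{n-1}=nN/(D+n-1)\le\eps N/2$ in $I$. So $\psi$ also has a chain $(g_j)$.

\smallskip\noindent\underline{\emph{Choosing a scale.}}
We pick $0\le t'<t\le1$ such that none of the numbers $\|f_j(\phi)\|,\|g_j(\psi)\|$ lies in $(t',t)$. In the exact case, take $t'=0$ and let $t$ be the least positive one. In the approximate case, put $t_l:=\eta^{(4d)^{-l}}$. Fewer than $2d$ of the numbers lie in $(0,1)$, so one of the intervals $(t_{l-1},t_l)$, $1\le l\le2d$, will do. It satisfies
\begin{equation}\label{eq:scale}
\eta\le t'=t^{4d},\qquad t\le\eta^\gamma .
\end{equation}
Let $i$ and $j$ be the least indices with $\|f_i(\phi)\|\le t'$ and $\|g_j(\psi)\|\le t'$. Then $2\le i,j\le d$, and both $\|f_{i-1}(\phi)\|$ and $\|g_{j-1}(\psi)\|$ are at least $t$.

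\smallskip\noindent\underline{\emph{Restricting to the secant line.}}
Define a binary form in $X,Y$ by
\[
F(X,Y):=f_i\big(X\phi(x)+Y\phi(a)\big)=\sum_{l=0}^iF_l(x,a)X^{i-l}Y^l=F_0X^i+XY\tilde F(X,Y)+F_iY^i .
\]
Define $G$, $G_l$ and $\tilde G$ in the same way from $g_j$ and $\psi$. The coefficient $F_l$ has degree $n(i-l)$ in $x$ and $nl$ in $a$. For unit $x,a$, all coefficients are at most $2^d$ in absolute value, and $|F_0|,|F_i|,|G_0|,|G_j|\le t'$. Moreover $F_1(x,a)=\langle\nabla f_i(\phi(x)),\phi(a)\rangle=F_{i-1}(a,x)$. Since $\phi$ and $\psi$ are orthonormal, the chain property and the choice of $w$ give
\begin{equation}\label{eq:grad}
\|F_1\|,\ \|G_1\|\ge tN^{-1/2},\qquad\|F_{i-1}(\cdot,w)\|=\|\nabla f_i(\phi(w))\|\gtrsim t .
\end{equation}

We claim that there is an identity
\begin{equation}\label{eq:bez}
U\tilde F+V\tilde G=\rho(x,a)\,X^{k-1},\qquad\|\rho\|\gtrsim t^{2d}.
\end{equation}
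Here $\rho$ is bihomogeneous of degree $\mathcal O_{n,\eps}(1)$, and $U,V$ are binary forms whose coefficients are $\mathcal O_{n,\eps}(1)$ for unit $x,a$.

If $i=2$, then $\tilde F=F_1$, and we take $\rho=F_1$, $U=X^{k-1}$, $V=0$. The case $j=2$ is the same. Otherwise let $\rho$ be the resultant of $\tilde F$ and $\tilde G$, as forms of degrees $i-2$ and $j-2$. Cramer's rule for the Sylvester matrix gives the identity with $X^{i+j-5}$ on the right, and $i+j-5\le k-1$. Replacing $a$ by $\alpha a$ replaces $\tilde F(X,Y)$ by $\alpha^n\tilde F(X,\alpha^nY)$, and likewise for $\tilde G$. This multiplies the resultant by a fixed power of $\alpha$. The same holds for $x$, so $\rho$ is bihomogeneous.

To bound $\|\rho\|$ from below, replace $a$ by $a+\sigma w$. The form $\tilde G$ does not change, by the definition of $\psi$. As $\sigma\to\infty$, we have $\sigma^{-n(i-1)}\tilde F\to F_{i-1}(x,w)Y^{i-2}$. The resultant is homogeneous of degree $j-2$ in $\tilde F$. So the coefficient of $\sigma^{n(i-1)(j-2)}$ in $\rho(x,a+\sigma w)$ is
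\[
\operatorname{Res}\big(F_{i-1}(x,w)Y^{i-2},\tilde G\big)=\pm F_{i-1}(x,w)^{j-2}\,G_1(x,a)^{i-2}.
\]
By \eqref{eq:grad} and Lemma~\ref{lem:cw}, its absolute value is $\gtrsim t^{2d}$ for some unit $x,a$. For univariate polynomials of bounded degree, the maximum modulus on $[-1,1]$ is at least a constant times that of any coefficient. Hence $|\rho(x,a+\sigma w)|\gtrsim t^{2d}$ for some $|\sigma|\le1$. As $\|a+\sigma w\|\le2$, the claim \eqref{eq:bez} follows.

\smallskip\noindent\underline{\emph{Substituting.}}
Let $\chi(x,a):=\phi_1(x)\phi_2(a)-\phi_2(x)\phi_1(a)$, which has norm $\sqrt2$. Where $\chi\ne0$, the forms
\[
\ell_x:=\frac{\phi_2(a)\phi_1-\phi_1(a)\phi_2}{\chi(x,a)},\qquad\ell_a:=\frac{\phi_1(x)\phi_2-\phi_2(x)\phi_1}{\chi(x,a)}
\]
satisfy \eqref{eq:dual}. Every $p\in I$, and in particular every entry of $\phi$ and $\psi$, satisfies
\begin{equation}\label{eq:res}
p-p(x)\ell_x-p(a)\ell_a\in I_{x,a}.
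\end{equation}

In the exact case, \eqref{eq:res} gives $0=f_i(\phi)\equiv F(\ell_x,\ell_a)=\ell_x\ell_a\tilde F(\ell_x,\ell_a)$ modulo $(I_{x,a})$. The same holds for $\tilde G$. By \eqref{eq:bez}, $\rho(x,a)\,\ell_x^k\ell_a\in(I_{x,a})$. So the polynomial $\rho\chi$ has the required property.

In the approximate case, Lemma~\ref{lem:cw} gives $|\chi(x,a)|\gtrsim1$ and $|\rho(x,a)|\gtrsim t^{2d}$ with probability at least $1-\beta$. Then $\|\ell_x\|,\|\ell_a\|\lesssim1$, and for unit $p$ the form \eqref{eq:res} has $S'$-seminorm $\lesssim\eta$. Applying \eqref{eq:tel} to each of the at most $N^d$ monomials of $f_i$ gives $\|f_i(\phi)-F(\ell_x,\ell_a)\|_{S'}\lesssim\eta$. Also $\|f_i(\phi)\|_{S'}$, $|F_0|$ and $|F_i|$ are $\lesssim t'$. Hence
\[
\|\ell_x\ell_a\tilde F(\ell_x,\ell_a)\|_{S'}\lesssim\eta+t'\le2t^{4d},
\]
and likewise for $\tilde G$. Now \eqref{eq:bez} and \eqref{eq:scale} give $\|\ell_x^k\ell_a\|_{S'}\lesssim t^{2d}\le\eta^\gamma$.
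\end{proof}

\begin{remark}[Proof of Remark~\ref{rem:k1}]
Under the hypothesis of that remark, a basis $\phi$ of $I$ has a quadratic relation $f_2$. Run the proof above with $i=2$, $t'=0$, $t=1$ and $\rho=F_1$, without $w$ or $\psi$. This gives Proposition~\ref{tool1} with $k=\gamma=1$. The particular values \eqref{eq:par} and the lower bound on $D$ are used nowhere else.
\end{remark}

The second tool passes from the probes to the unknown component. Its second part is the exchangeability argument for leverage scores, as in \cite{CLMMPS}.

\begin{proposition}[Tool \#2]\label{tool2}
Let $x_1,x_2,\dots$ be independent and uniform on $\Sph$.
\begin{enumerate}
\item Let $\Delta=0$. For generic $a$, almost surely $\bigcap_{j\le N}\ker\Psi_{x_j}\subseteq\ker\Psi_a$. The exceptional set depends only on $I$.
\item Let $a$ be uniform and independent of the $x_j$. Then $\Psi_a\preceq\sum_{j\le s}\Psi_{x_j}$ with probability at least $1-2N/(s+1)$.
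\end{enumerate}
\end{proposition}
\begin{proof}
1. Fix $q\in R_n$. By Lemma~\ref{lem:norm}(2), $\Psi_x(q)=0$ means that $b_x^k(q-q(x)b_x)$ lies in the span of the forms $(p-p(x)b_x)f$, where $p$ and $f$ run over bases of $I$ and $R_{nk}$. This says that two matrices have equal rank. Their entries are rational in $x$, so both ranks are constant for generic $x$. Thus the condition either holds for generic $x$ or fails for generic $x$.

The forms $q$ of the first kind make up a subspace $\CQ_I$. Checking on a basis, we see that $\CQ_I\subseteq\ker\Psi_a$ for generic $a$. If $\bigcap_{j<l}\ker\Psi_{x_j}$ contains some $q\notin\CQ_I$, then almost surely $\Psi_{x_l}(q)\ne0$, and the dimension drops. So after $N$ probes the intersection lies in $\CQ_I$.

2. Put $x_0:=a$ and $\Sigma:=\sum_{j=0}^s\Psi_{x_j}$. The nonnegative variables $\tr(\Sigma^\dagger\Psi_{x_j})$ are exchangeable, and their sum is at most $N$. By Markov's inequality, $\tr(\Sigma^\dagger\Psi_a)\le1/2$ with the stated probability. Since $\Img\Psi_a\subseteq\Img\Sigma$, this gives $\Psi_a\preceq\Sigma/2$, which is the claim.
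\end{proof}

The third tool separates one singular value of $L_r$ from the others, in the manner of a Wegner estimate.

\begin{proposition}[Tool \#3]\label{tool3}
Let $S\succeq0$, $\|u\|_S=1$ and $Su=\mu a^{\otimes n}$ with $\mu>0$.
\begin{enumerate}
\item For each $r\in R_n$, the operator $L_r$ restricts to a map $L_r':(u^k)^\perp\to(u^{k+1})^\perp$. Let $L_r^0$ be the block-diagonal operator that extends $L_r'$ by $u^k\mapsto\mu r(a)u^{k+1}$. Then
\[
\|L_r-L_r^0\|_2=\|u^k(r-\mu r(a)u)\|_S .
\]
\item Let $b\in R_n$ satisfy $b(a)=1$ and $\|b-\mu u\|_S\le\mu/(4k+4)$. Let $r_0\in R_n$ and $\kappa>0$, and put $r=r_0+tb$. Outside a set of $t$ of measure at most $16(k+1)N^k\kappa/\mu$, the eigenvalue $\mu^2r(a)^2$ of $(L_r^0)^*L_r^0$ is simple and at distance at least $\kappa^2$ from the others.
\end{enumerate}
\end{proposition}
\begin{proof}
1. By Lemma~\ref{lem:norm}(4), $u^j$ is a unit vector and $(u^j)^\perp$ consists of the forms vanishing at $a$. Multiplication preserves this condition. The difference $L_r-L_r^0$ vanishes on $(u^k)^\perp$ and sends $u^k$ to $u^k(r-\mu r(a)u)$.

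2. We first show $\|L_u'\|_2^2\le k/(k+1)$. Let $f\perp u^k$ and $W=\iota f$, so $W$ is symmetric and $W\perp u^{\otimes k}$. Let $\Pi$ be the sum, over the $k$ modes, of the projection onto $u$ in that mode. Its eigenvalues lie in $\{0,\dots,k\}$, and only multiples of $u^{\otimes k}$ have eigenvalue $k$. The symmetrization $\Sym(u\otimes W)$ is a preimage of $uf$. With norms taken in tensor powers of $\CH_1$, we get
\[
\|uf\|_S^2\le\|\Sym(u\otimes W)\|^2=\frac{\|W\|^2+\langle W,\Pi W\rangle}{k+1}\le\frac{k}{k+1}\|f\|_S^2 .
\]
It follows that
\[
\|L_b'\|_2\le\mu\sqrt{k/(k+1)}+\|b-\mu u\|_S\le\mu-\frac{\mu}{4k+4}.
\]
Let $\sigma_l(t)$ be the square root of the $l$-th largest eigenvalue of $(L_r')^*L_r'$. There are at most $N^k$ of these, and each is $\|L_b'\|_2$-Lipschitz in $t$. Meanwhile $\mu r(a)=\mu r_0(a)+\mu t$. So each function $\mu r(a)\pm\sigma_l(t)$ increases with slope at least $\mu/(4k+4)$. It lies in $[-\kappa,\kappa]$ on an interval of length at most $8(k+1)\kappa/\mu$. Outside all these intervals, $|\mu^2r(a)^2-\sigma_l(t)^2|\ge\kappa^2$ for every $l$.
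\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{E}

Here $S=M$. We require three things of $a$: that $b_a$ is defined, that the polynomial in Proposition~\ref{tool1} is not identically zero in $x$, and that Proposition~\ref{tool2}(1) applies. These hold generically and involve only $I$. Since $B\succeq0$ and $\lambda>0$, we have $\ker M=\{p\in I:p(a)=0\}$. Put $\mu:=\sqrt\lambda$ and $u:=b_a/\mu$. Then $\|u\|_M=1$ and $Mu=\mu a^{\otimes n}$.

\subsection{The form $b_a$ passes the probes}\label{E1}
Fix $j$ and write $x=x_j$. Almost surely Proposition~\ref{tool1} supplies $\ell_x,\ell_a$. Since $\ell_x\in\ker M$ and $\ell_x(x)=1$, the minimizer $h_j$ lies in $\ker M$. Hence both $h_j-\ell_x$ and $b_a-b_a(x)h_j-\ell_a$ lie in $I_{x,a}=\ker(M+E_x)$. Modulo $(I_{x,a})$ we therefore have
\[
h_j^k(b_a-b_a(x)h_j)\equiv\ell_x^k\ell_a\equiv0 .
\]
By Lemma~\ref{lem:norm}(2), $\Phi(b_a)=0$.

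\subsection{Forms that pass the probes act as scalars at $a$}\label{E2}
Let $q\in\ker\Phi$. We have $B_{x_j}\preceq M+E_{x_j}$ and $h_j-b_{x_j}\in\ker B_{x_j}$. So $\Psi_{x_j}(q)=0$ for every $j$, and Proposition~\ref{tool2}(1) gives $\Psi_a(q)=0$. Since $\ker B_a=\ker M$, this says that
\begin{equation}\label{eq:scalar}
b_a^k\,q\equiv q(a)\,b_a^{k+1}\pmod{(\ker M)}\qquad\text{for all }q\in\ker\Phi .
\end{equation}

\subsection{Completing the proof}
By \eqref{eq:scalar} and Proposition~\ref{tool3}(1), $L_r=L_r^0$. Condition on the probes. Since $b_a\in\ker\Phi$, we can write $r=r_0+tb_a$, where $t$ is a nondegenerate Gaussian independent of $r_0$. Letting $\kappa\to0$ in Proposition~\ref{tool3}(2) shows that the eigenvalue of $u^k$ is almost surely simple. So $f=\pm u^k$ occurs in the eigenbasis. For this $f$ we have $\iota f=\pm u^{\otimes k}$, $v=\pm u$ and $Mv=\pm\sqrt\lambda\,a^{\otimes n}$. Both tests are passed, and the output is $(\lambda,\pm a)$.

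For the last assertion, note that accepted vectors satisfy $\iota f=\pm v^{\otimes k}$. The $f$ are orthonormal, so the accepted $v$ are orthonormal in $\CH_1$. The second test gives $\hat\lambda\,p(\hat a)^2=\langle v,p\rangle_M^2$ for all $p\in R_n$. Thus the quadratic form $M-\sum\hat\lambda E_{\hat a}$ is the squared distance in $\CH_1$ to the span of the accepted $v$. It is positive semidefinite of rank $\dim\CH_1-K'=\rank M-K'$. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{F}

In this section $\lesssim$ hides a factor $(D/\delta)^{\mathcal O_{n,\eps}(1)}$. The hidden exponent never depends on $C$, which we choose last. We have
\begin{equation}\label{eq:sand}
M+\Delta\,\Id\preceq S\preceq M+3\Delta\,\Id .
\end{equation}
Put $\eta:=\sqrt{3\Delta}<1$. Then $\|S\|_2\le4$, and
\begin{equation}\label{eq:onI}
\|p\|_S^2\le\lambda p(a)^2+\eta^2\|p\|^2\qquad\text{for all }p\in I .
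\end{equation}
Apply Proposition~\ref{tool1} to each pair $(x_j,a)$ with $\beta=\delta/(5s)$, and apply Proposition~\ref{tool2}(2). Outside an event of probability $2\delta/5$, all their conclusions hold. We condition on such $a,x_1,\dots,x_s$ and on $\hat M$. By the minimality of $b_x$, we have $\|b_a\|\lesssim1$ and $\|b_{x_j}\|\lesssim1$.

\subsection{The form $b_a$ nearly passes the probes}
Fix $j$, and write $x=x_j$ and $S'=S+E_x$. By \eqref{eq:onI}, this $S'$ is admissible in Proposition~\ref{tool1}. By the minimality of $h_j$,
\begin{equation}\label{eq:hj}
\|h_j\|_S\le\|\ell_x\|_S\le\eta\|\ell_x\|\lesssim\eta .
\end{equation}
The form $h_j-\ell_x$ vanishes at $x$, so $\|h_j-\ell_x\|_{S'}=\|h_j-\ell_x\|_S\lesssim\eta$. The form $b_a-b_a(x)\ell_x-\ell_a$ lies in $I_{x,a}$ and has norm $\lesssim1$. Together these give $\|b_a-b_a(x)h_j-\ell_a\|_{S'}\lesssim\eta$. By \eqref{eq:tel},
\[
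\|h_j^k(b_a-b_a(x)h_j)\|_{S'}\lesssim\|\ell_x^k\ell_a\|_{S'}+\eta\lesssim\eta^\gamma .
\]
Squaring and summing over $j$ yields $\Phi(b_a)\lesssim\Delta^\gamma=\tau$. With $H:=\Id+\Phi/\tau$, we conclude that
\begin{equation}\label{eq:Hb}
\langle b_a,Hb_a\rangle\lesssim1 .
\end{equation}

\subsection{The multiplier nearly acts as a scalar at $a$}
Again write $x=x_j$. By \eqref{eq:sand}, $B+\Delta\,\Id\preceq S$ and hence $B_x\preceq S+E_x$. The form $b_x-h_j$ vanishes at $x$, so \eqref{eq:hj} gives
\[
\|b_x-h_j\|_{B_x}\le\sqrt\Delta\,\|b_x\|+\|h_j\|_S\lesssim\sqrt\Delta .
\]
By \eqref{eq:tel}, applied to unit $q$ and then rescaled,
\[
\Psi_x(q)\lesssim\|h_j^k(q-q(x)h_j)\|_{S+E_x}^2+\Delta\|q\|^2\qquad\text{for all }q\in R_n .
\]
Now sum over $j$, and use $\Psi_a\preceq\sum_j\Psi_{x_j}$, $S\preceq3B_a$ and $\Delta\le\tau$. This gives
\[
\|b_a^k(q-q(a)b_a)\|_S^2\lesssim\Psi_a(q)\lesssim\Phi(q)+\Delta\|q\|^2\le\tau\langle q,Hq\rangle .
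\]
We have $\mathbb E\langle r,Hr\rangle=N$. So outside an event of probability $\delta/5$,
\begin{equation}\label{eq:r}
\|r\|\lesssim1\qquad\text{and}\qquad\|b_a^k(r-r(a)b_a)\|_S\lesssim\sqrt\tau .
\end{equation}

\subsection{Completing the proof}
Put $\mu:=\langle a^{\otimes n},S^{-1}a^{\otimes n}\rangle^{-1/2}$ and $u:=\mu S^{-1}a^{\otimes n}$. Then $\|u\|_S=1$, $Su=\mu a^{\otimes n}$ and $u(a)=1/\mu$. From $S\succeq\lambda E_a$ we get $\mu^2\ge\lambda\ge\delta$. Since $\langle u,b_a\rangle_S=\mu$, inequality \eqref{eq:onI} gives
\begin{equation}\label{eq:mu}
(\mu^2-\lambda)+\|b_a-\mu u\|_S^2=\|b_a\|_S^2-\lambda\lesssim\Delta .
\end{equation}
Both terms on the left are nonnegative. By \eqref{eq:tel}, we may therefore replace $b_a$ by $\mu u$ in \eqref{eq:r}. Proposition~\ref{tool3}(1) then gives $\|L_r-L_r^0\|_2\lesssim\sqrt\tau$. Since $\|L_r\|_2\le\|r\|_S\lesssim1$,
\[
\|L_r^*L_r-(L_r^0)^*L_r^0\|_2\lesssim\sqrt\tau .
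\]

Write $r=r_0+tb_a$ with $\langle r_0,Hb_a\rangle=0$. Then $t$ is Gaussian and independent of $r_0$, with variance $1/\langle b_a,Hb_a\rangle$. By \eqref{eq:Hb}, its density is $\lesssim1$. For $C$ large, \eqref{eq:mu} allows $b=b_a$ in Proposition~\ref{tool3}(2). So outside an event of probability $\delta/5$, the eigenvalue of $u^k$ in $(L_r^0)^*L_r^0$ is simple, with a gap $\gtrsim1$. The total failure probability is at most $4\delta/5$.

For $C$ large, the eigenvector bound in Section~\ref{B} applies. It shows that the eigenbasis of $L_r^*L_r$ contains $f$ with $\|f\mp u^k\|_S\lesssim\sqrt\tau$. By Lemma~\ref{lem:norm}(3,4) and \eqref{eq:round}, the corresponding $v$ satisfies $\|v\mp u\|_S\lesssim\sqrt\tau$. Hence
\[
\|Sv\mp\mu a^{\otimes n}\|\le2\|v\mp u\|_S\lesssim\sqrt\tau .
\]
By \eqref{eq:round} and \eqref{eq:mu}, $\|\hat a\mp a\|+|\hat\lambda-\lambda|\lesssim\sqrt\tau=\Delta^{\gamma/2}$. This defines $C_0$. Both quantities tested by the algorithm are also $\lesssim\sqrt\tau$, so they are below $\tau^{1/4}$ for $C$ large. Thus the pair is output, and \eqref{eq:err} holds.

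For the last assertion, let $v,v'$ be accepted from distinct basis vectors. As these are orthogonal, the first test gives $|\langle v,v'\rangle_S|\le\xi:=(2\tau^{1/4})^{1/k}$. For $C$ large we have $\xi<1/N$. Any $N+1$ accepted vectors would then have a strictly diagonally dominant Gram matrix, which is impossible in dimension $N$. So there are at most $N$ of them, and their Gram matrix has norm at most $1+N\xi$. Hence $\sum(Sv)(Sv)^\top\preceq(1+N\xi)S$. Since $\|Sv\|\le2$, the second test puts each $(Sv)(Sv)^\top$ within $4\tau^{1/4}$ of $\hat\lambda E_{\hat a}$ in spectral norm. Therefore, for $C$ large,
\[
\sum\hat\lambda E_{\hat a}\preceq M+(3\Delta+4N\xi+4N\tau^{1/4})\,\Id\preceq M+\delta\,\Id . \qquad\qed
\]

\section{Proofs of the end-to-end results}\label{G}

\begin{proof}[Proof of Corollary~\ref{cor:end}]
Fix $i\in G$ and condition on the other components. Then $\sum_{l\ne i}\lambda_lE_{a_l}$ is a fixed $\eps$-background, and $a_i$ still has a density or is still uniform. Apply Theorem~\ref{thm:exact} or~\ref{thm:noisy}, and take a union bound over $i$. In item 1 there are at most $\rank M\le K$ outputs, which gives the claim for $|G|=K$.
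\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
Put $M':=B+\sum_iE_{a_i}$. Almost surely, each $a_i$ is generic for the $\eps$-background $M'-E_{a_i}$. Let $b_i$ be the corresponding form \eqref{eq:psi}. Then $Bb_i=0$, $b_i(a_i)=1$ and $b_i(a_l)=0$ for $l\ne i$. So $Mb_i=\lambda_ia_i^{\otimes n}$. Thus $\Img M$ contains every $a_i^{\otimes n}$, and hence also $\Img B$. It follows that $\ker M=\ker M'$.

Run the probes with $S=M^2$, $\Delta=0$ and $s=N$. Almost surely $h_j\in\ker S$ for all $j$, and then $\ker\Phi$ depends on $S$ only through $\ker S$, by Lemma~\ref{lem:norm}(2). So Sections~\ref{E1} and~\ref{E2} apply as if the input were $M'$. The space $\CQ:=\ker\Phi/\ker M$ contains each $b_i$, and \eqref{eq:scalar} holds at each $a_i$. The bilinear form $M$ is nondegenerate on $\CQ$. Indeed, $\CQ$ is the $M$-orthogonal sum of the lines $\R b_i$ and the space of its elements vanishing at every $a_i$. On the latter, $M$ agrees with $M'$ and is positive definite.

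Draw a standard Gaussian linear functional $\omega$ on $\CH_{2k}$, and define an operator $A$ on $\CQ^{\otimes k}$ by
\[
\langle AW,M^{\otimes k}W'\rangle=\omega\big(\pi(W)\,\pi(W')\big).
\]
Applying \eqref{eq:scalar} $k$ times gives $\omega(b_i^k\,\pi(W'))=(\pi W')(a_i)\,\omega(b_i^{2k})$. Also $\langle b_i^{\otimes k},M^{\otimes k}W'\rangle=\lambda_i^k(\pi W')(a_i)$. So $b_i^{\otimes k}$ is an eigenvector of $A$. Since $A$ is self-adjoint for $M^{\otimes k}$, the hyperplane $\{W:(\pi W)(a_i)=0\}$ is an invariant complement.

Adding $t$ times evaluation at $a_i$ to $\omega$ shifts this eigenvalue by $t/\lambda_i^k$, and leaves $A$ unchanged on the hyperplane. By Fubini's theorem, the eigenvalue is almost surely simple. For each simple real eigenvalue with an eigenvector $q^{\otimes k}$ such that $\langle q,Mq\rangle\ne0$, output the weight $\|Mq\|^2/\langle q,Mq\rangle$ and the vector $\lead(Mq)$. When $q$ is a multiple of $b_i$, this pair is $(\lambda_i,\pm a_i)$.
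\end{proof}

\end{document}
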